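# MEMORY REQUIREMENTS OF STATISTICAL FUNCTIONALS AND THE RANK OF THE SECOND ORDER KERNEL, WITH APPLICATION TO L- AND M-STATISTICS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Let $T$ be a real functional whose influence curve is bounded and depends in a Lipschitz way on the distribution over a nonparametric neighborhood. Let $r$ be the rank of its second order kernel at some point of that neighborhood. We prove that an estimator computed in one pass over an i.i.d. sample, and linear to within $O_p(n^{-1/2-\gamma})$ throughout the neighborhood, $0<\gamma\le\frac12$, must keep at least $(\gamma r-o(1))\log_2 n$ bits. The same bound holds when accuracy is measured by loss of Fisher information or, uniformly, by mean squared error. The coefficient of $r$ is exact: if $T$ is infinitely differentiable and of constant finite rank, and $\gamma<\frac12$, then $(\gamma r+7)\log_2 n+O(1)$ bits suffice locally.

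A theorem of Pitman–Koopman–Darmois type follows. Locally, and apart from a nowhere dense set of distributions, a smooth functional can be estimated with such a remainder from $O(\log n)$ bits and boundedly many passes if and only if it comes from a finite-dimensional M-estimation problem. Among L-functionals with scores of bounded variation, under a positivity condition on the density, one pass and $O(\log n)$ bits suffice exactly when the score is a step function.

## 1. Introduction

The expansion of von Mises (1947) approximates the error of an estimator $T_n$ of $T(G)$ by an average of values of the influence curve $V_G$. For a sample $X_1,\dots,X_n$ from $G$, write the remainder as

$$R_n(G)=T_n-T(G)-\frac1n\sum_{i=1}^nV_G(X_i).\tag{1.1}$$

Boos (1977) gave conditions under which

$$nR_n(G)=\frac1n\sum_{i=1}^n\sum_{j=1}^nQ_G(X_i,X_j)+o_p(1)\ \xrightarrow{d}\ \sum_k\lambda_kZ_k^2,\tag{1.2}$$

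where the $\lambda_k$ are the eigenvalues of the second order kernel $Q_G$ and the $Z_k$ are independent standard normal variables. He proposed to use $Q_G$ in choosing between estimators with the same influence curve, and related this to Rao's (1961) view of an estimator as a summary of the sample. He also observed that the kernels of his M-estimators have finite rank, while those of L-statistics are less tractable. Later work on such expansions includes Jurečková and Sen (1996) and Omelka (2010).

We show that the rank of the kernel measures how far the sample can be summarized while it is being read. Suppose that only $b_n$ bits are carried from one observation to the next, and that for some $0<\gamma\le\frac12$

$$R_n(G)=O_p(n^{-1/2-\gamma})\quad\text{for each }G\text{ in a neighborhood }\mathcal N.\tag{1.3}$$

If $V_G$ is bounded and Lipschitz in $G$, and the kernel has rank $r\le\infty$ at even one point of $\mathcal N$, then

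$$\liminf_{n\to\infty}\frac{b_n}{\log_2n}\ge\gamma r.\tag{1.4}$$

For infinitely differentiable functionals of constant finite rank and $\gamma<\frac12$, the value $\gamma r+7$ is attained on small neighborhoods. Thus, up to an overhead not depending on $r$, each chi-square variable in (1.2) costs $\gamma\log_2n$ bits, although the quantity estimated is a single number.

The Pitman–Koopman–Darmois theorem (see Koopman (1936)) singles out exponential families as the regular models with sufficient summaries of fixed dimension. We obtain a counterpart for functionals, reading "fixed dimension" as a fixed number of registers of $O(\log n)$ bits. For smooth functionals, locally and away from a nowhere dense set, such a summary can deliver (1.3) if and only if $T$ is a function of the solution of finitely many estimating equations. In that case it can deliver (1.2) as well. No continuity, equivariance or unbiasedness is required of the estimator.

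Inference with limited memory is surveyed by Berg, Ordentlich and Shayevitz (2024). Chien, Ligett and McGregor (2010) estimate robust statistics in small space, judging procedures by sample complexity rather than efficiency. Steinhardt and Duchi (2015) and Wu, Wang and Deng (2026) give memory–risk bounds for vector parameters. Frongillo and Kash (2021) and Fissler and Ziegel (2016) study the number of parameters needed to obtain a functional by minimizing an expected loss, which is a question about exact representation. Abelson (1980) bounds smooth, exact, two-party communication by the rank of a Hessian. A two-party argument cannot give (1.4), because averaging two half-sample estimates preserves (1.3).

Our proof of (1.4) sums information over time scales, an idea used for counting by Braverman, Garg and Woodruff (2020). We pair each time scale with one digit of the unknown parameter, in the manner of the local entropy averages of Hochman and Shmerkin (2012). At each scale, whatever the memory does not know about the parameter it must record about the recent data. We know of no earlier form of (1.4) or of the characterization.

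Section 2 gives the definitions and the lower bounds. Section 3 transfers (1.4) to loss of information and to mean squared error. Section 4 contains the matching estimators, the characterization, and the application to L- and M-statistics.

## 2. Differentials and memory

Fix a distribution $F$ on a measurable space, and let $L^0_\infty$ be the space of bounded functions with $F$-mean zero. We identify the distribution $dG=(1+h)\,dF$ with $h\in L_\infty^0$ and put $\|G-G'\|=\|h-h'\|_\infty$. Let $\mathcal N$ be an open ball contained in $\{G:\|G-F\|<\frac12\}$. Throughout we assume that $T$ has a Fréchet differential $\Delta\mapsto\int V_G\,d\Delta$ at each $G\in\mathcal N$, where $V_G$ is bounded and

$$\int V_G\,dG=0,\qquad\|V_G-V_{G'}\|_\infty\le C\|G-G'\|.\tag{2.1}$$

The letters $c,C$ denote positive constants which may change from line to line. Entropy $H$ and mutual information $I$ use natural logarithms.

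**DEFINITION.** The *rank* $r(G)$ is the supremum of those $r$ for which there are $g_1,\dots,g_r\in L^0_\infty$ with the following property. If $dG_\theta=dG+\sum_a\theta_ag_a\,dF$, then $\theta\mapsto V_{G_\theta}$ is differentiable in $L_2(F)$ at $\theta=0$, and its partial derivatives are linearly independent modulo constants. □

In the usual case,

$$V_{G+\Delta}=V_G+2\int Q_G(\cdot,y)\,d\Delta(y)+\text{constant}+o(\|\Delta\|)\quad\text{in }L_2(F),$$

with $Q_G$ symmetric, square integrable and centered under $G$. Then $r(G)$ is the number of nonzero eigenvalues of $Q_G$, counted with multiplicity.

**DEFINITION.** A *$p$-pass machine with $b$ bits* has at most $2^b$ states and a fixed initial state. It reads $X_1,\dots,X_n$ in order, $p$ times. At each step the new state is a measurable function of the old state and the current observation. These functions are arbitrary and may depend on $n$, the step, $T$ and $\mathcal N$, but not on $G$. The estimator is a function of the final state $S$. □

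Only storage between observations is charged. Randomized transitions are covered by adjoining an independent uniform variable to each observation.

**DEFINITION.** Let $0<\gamma\le\frac12$. A sequence of machines has *order $\gamma$ at $G$* if there are functions $y_n$, which may depend on $G$, such that under $G$

$$\sum_{i=1}^nV_G(X_i)-y_n(S)=O_p(n^{1/2-\gamma}).\quad\square\tag{2.2}$$

Clearly (1.3) implies (2.2). The results of this section also hold, with the same proofs, along subsequences of $n$.

The *record* $\Pi$ of a block of consecutive observations is the list of states on entering and leaving the block in each pass. It has at most $4^{pb}$ values. Following the run of the machine shows that

$$\{\Pi=\pi\}=\{X_{\rm in}\in A_\pi\}\cap\{X_{\rm out}\in A'_\pi\}.\tag{2.3}$$

Here $A_\pi$ requires that the data in the block take each listed entering state to the corresponding leaving state. The set $A'_\pi$ requires that the other data produce each listed entering state from the preceding leaving state, or from the initial state.

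Likewise, when the sample is cut into blocks, prescribing all the records is a product event. Given all the records, the blocks are therefore independent, and the law of each is its conditional law given its own record.

**LEMMA 1.** *Let the machines have order $\gamma$ at $G$, let $\gamma'<\gamma$, and let $1\le B=B_n\le n/2$. Let $t$ be uniform on the integers in $(n/2,n]$ and independent of the data. Let $\Pi$ be the record of the block $(t-B,t]$, let $Y$ be the sum of $V_G(X_i)$ over this block, and let $y(t,\Pi)$ be the lower conditional median of $Y$. Then*

$$Y-y(t,\Pi)=o_p(B^{1/2}n^{-\gamma'}).$$

PROOF. Take $\gamma'<\gamma''<\gamma$ and $\epsilon=n^{1/2-\gamma''}$. The probability $\alpha_n$ that the left side of (2.2) exceeds $\epsilon$ in absolute value tends to zero.

Cut the sample at all times in one residue class modulo $B$, and draw a conditionally independent copy of the sample given all the records. Let $\delta_l$ be the difference between the two sums of $V_G$ over block $l$. Both samples give the same final state, so $P(|\sum\delta_l|>2\epsilon)\le2\alpha_n$.

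Given the records, the $\delta_l$ are independent and symmetric. Given also the $|\delta_l|$, the Paley–Zygmund inequality for random signs gives $(\sum\delta_l)^2\ge\frac12\sum\delta_l^2$ with probability at least $1/12$. Hence $P(\sum\delta_l^2>8\epsilon^2)\le24\alpha_n$. Summing over the blocks of full length,

$$\sum_lP(|\delta_l|>s)\le8\epsilon^2/s^2+24\alpha_nn/B.$$

Now sum over the $B$ residue classes, divide by $n/2$, and use the symmetrization inequality for medians. This gives

$$P(|Y-y(t,\Pi)|>s)\le32Bn^{-2\gamma''}/s^2+96\alpha_n.\quad\square$$

The next lemma is the main step.

**LEMMA 2.** *Let $\theta\mapsto G_\theta$ be a Lipschitz map from an open subset of $\mathbb R^r$ into $\mathcal N$, and write $V_\theta=V_{G_\theta}$. Let $\Theta$ be a set of positive Lebesgue measure on which $V_\theta$ is differentiable in $L_2(F)$, with partial derivatives linearly independent modulo constants. If one-pass machines with $b_n$ bits have order $\gamma$ at $G_\theta$ for each $\theta\in\Theta$, then (1.4) holds.*

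PROOF. Shrinking $\Theta$, we may suppose that it is compact and that the covariance matrix of the gradient $\dot V_\theta(X)$ under $G_\theta$ has eigenvalues at least $c$ on $\Theta$. Draw $\theta$ uniformly from $\Theta$, then the sample from $G_\theta$, and let $t$ be as in Lemma 1. Let $S_i$ be the state after $i$ observations.

Fix $0<\gamma'<\gamma$ and a large integer $K$. In this proof $C$ does not depend on $K$, and $o(\cdot)$ refers to $n\to\infty$ with $K$ fixed. Let $m$ be the largest integer with $K^m\le n^{\gamma'}$. Put $B_j=K^{2j}$, so that $B_m=o(n)$. Let $\theta^{(j)}=K^{-j}\lfloor K^j\theta\rfloor$, the integer part being taken in each coordinate. Define

$$a_j=H(S_t\mid\theta,t,S_{t-B_j}),\qquad h_j=H(\theta^{(j+1)}\mid\theta^{(j)},t,S_{t-B_j}).$$

We shall show that for large $n$

$$a_j-a_{j-1}\ge h_j-C\log\log K,\qquad\sqrt m\le j\le m.\tag{2.4}$$

It suffices to treat an arbitrary sequence $j=j_n$ in this range. Write $\mathcal C=(\theta^{(j)},t,S_{t-B_j})$, and let $\mathbf X$ be the data in the block $(t-B_j,t]$. Given $(\theta,\mathcal C)$, these data are i.i.d. from $G_\theta$. The state $S_t$ is a function of $(\mathcal C,\mathbf X)$.

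*Step 1: linearization.* Put $u=K^j(\theta-\theta^{(j)})\in[0,1)^r$. Let $W$ be the vector of difference quotients

$$W_a=K^j\big(V_{\theta^{(j)}+K^{-j}e_a}-V_{\theta^{(j)}}\big),\qquad a=1,\dots,r.$$

By (2.1), $\|W_a\|_\infty\le C$. For each $\theta\in\Theta$, differentiability gives, in $L_2(F)$,

$$W\to\dot V_\theta,\qquad V_\theta=V_{\theta^{(j)}}+K^{-j}u\cdot W+o(K^{-j}).$$

The centered sum of this last remainder over the $K^{2j}$ observations of the block is $o_p(1)$. Let $z=\sum V_{\theta^{(j)}}(X_i)$ and $Z=K^{-j}\sum W(X_i)$, with sums over the block. Both are functions of $(\mathcal C,\mathbf X)$. Lemma 1 and dominated convergence give a measurable function $y$ such that

$$z+u\cdot Z=y(u,\mathcal C,S_t)+o_p(1).\tag{2.5}$$

*Step 2: the same state serves other parameter values.* Given $\mathcal C$, draw $U=(u_1,\dots,u_N)$, $N=K^{r+1}$, i.i.d. from the conditional law of $u$ and independently of everything else.

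If $\theta$ and $\theta'$ lie in the same cube of side $K^{-j}$, the chi-square divergence of $G_\theta$ from $G_{\theta'}$ is at most $C/B_j$. By the Cauchy–Schwarz inequality, every event $E$ for the block satisfies

$$G_\theta^{B_j}(E)\le C\,\big[G_{\theta'}^{B_j}(E)\big]^{1/2}.\tag{2.6}$$

Apply this with $\theta'=\theta^{(j)}+K^{-j}u_l$ and

$$E=\{|z+u_l\cdot Z-y(u_l,\mathcal C,S_t)|>\epsilon\}.$$

Since $(\mathcal C,u_l)$ has the law of $(\mathcal C,u)$, relation (2.5) remains true with $u$ replaced by each $u_l$.

Starting from $u_1$, repeatedly select a point $u_l$ at distance more than $1/K$ from the affine hull of those already selected, until none is left. Let $d+1\le r+1$ points be selected. The $d$ differences from $u_1$ have lengths at most $\sqrt r$ and span a parallelepiped of volume at least $K^{-d}$. If $d\ge1$, their least singular value is therefore bounded below in terms of $K$ and $r$. Let $O$ be the orthogonal projection onto their span. Subtracting the relations (2.5) eliminates $z$ and gives a function $\hat z$ with

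$$OZ=\hat z(\mathcal C,U,S_t)+o_p(1).\tag{2.7}$$

*Step 3: an upper bound for $h_j$.* All $N$ points lie within $1/K$ of a $d$-dimensional plane. Hence they meet at most $CK^d$ of the $K^r$ subcubes of side $1/K$. The probability that $u$ lies in a subcube which they miss is at most $K^r/N=1/K$, since $x(1-x)^N\le1/N$. Conditioning on whether this happens,

$$h_j=H(\theta^{(j+1)}\mid\mathcal C,U)\le E(d)\log K+C.\tag{2.8}$$

*Step 4: a lower bound for $a_j-a_{j-1}$.* Split $\mathbf X$ into its last $B_{j-1}$ observations and the earlier part $\mathbf X'$. Correspondingly write $Z=Z'+Z''$, with $Z'$ a function of $\mathbf X'$ and $\theta^{(j)}$. By the Markov property of the states given $\theta$, and the conditional independence of $U$,

$$a_j-a_{j-1}=I(S_t;\mathbf X'\mid\theta,\mathcal C,U).\tag{2.9}$$

We have $E|Z''-E(Z''\mid\theta)|^2\le CK^{-2}$. By (2.7) and Chebyshev's inequality, the event

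$$A=\{|OZ'+OE(Z''\mid\theta)-\hat z|\le K^{-1}\log K\}$$

has probability at least $1-C/\log^2K-o(1)$.

For each $\theta\in\Theta$, the centered vector $Z'$ converges in law to a normal vector whose covariance has eigenvalues at least $c/2$. The convergence is uniform over convex sets (Ranga Rao (1962)). Suppose that $S_t$ and $\mathbf X'$ were drawn independently from their conditional laws given $(\theta,\mathcal C,U)$. Then $A$ would have conditional probability at most $C(K^{-1}\log K)^d$, except for a set of $\theta$ of probability $o(1)$.

If an event has probability $P_1$ under a joint law and at most $P_0$ under the product of its marginals, the mutual information is at least $P_1\log(1/P_0)-\log2$. Applying this conditionally in (2.9), we find for large $n$

$$a_j-a_{j-1}\ge\Big(E(d)-\frac{C}{\log^2K}-o(1)\Big)\log\frac K{\log K}-C\ge E(d)\log K-C\log\log K.$$

With (2.8) this proves (2.4).

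*Step 5: summation.* Let $j_0=\lceil\sqrt m\,\rceil$. The left sides of (2.4), $j_0\le j\le m$, sum to at most $a_m\le H(S_t\mid\theta,t)$.

The number $h_j$ is the average of $H(\theta^{(j+1)}\mid\theta^{(j)},S_i)\in[0,r\log K]$ over a range of at least $n/2$ consecutive indices $i$. Shifting that range by $B_j=o(n)$ shows that, uniformly in $j$,

$$h_j=H(\theta^{(j+1)}\mid\theta^{(j)},t,S_t)+o(1).$$

The prior has bounded density and bounded support, so $H(\theta^{(j)})=rj\log K+O(1)$. The chain rule gives

$$\sum_{j=j_0}^mh_j=H(\theta^{(m+1)}\mid t,S_t)-H(\theta^{(j_0)}\mid t,S_t)+o(m)\ge rm\log K-I(\theta;S_t\mid t)-o(m).$$

Consequently

$$b_n\log2\ge I(\theta;S_t\mid t)+H(S_t\mid\theta,t)\ge m(r\log K-C\log\log K)-o(m).$$

Since $m\sim\gamma'\log n/\log K$, the lemma follows on letting $n\to\infty$, then $K\to\infty$, then $\gamma'\uparrow\gamma$. □

**THEOREM 1.** *Assume (2.1). Let $p$ be fixed, and let $p$-pass machines with $b_n$ bits have order $\gamma$ at each point of $\mathcal N$. Put $r^*=\sup_{G\in\mathcal N}r(G)\le\infty$.*

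*(a) If $p=1$, then $\liminf b_n/\log_2n\ge\gamma r^*$.*

*(b) If $G\mapsto V_G\in L_\infty(F)$ is twice continuously differentiable, then $\liminf b_n/\log_2n\ge\gamma r^*/(8p)$.*

PROOF. Fix $G$ and a finite $r$ with $1\le r\le r(G)$, and take $G_\theta$ as in the definition of rank.

(a) Choose a bounded linear map $\Lambda:L_2(F)\to\mathbb R^r$ which annihilates constants and sends the partial derivatives of $V_\theta$ at $0$ to the unit vectors. For some small $\delta>0$, the map $\chi(\theta)=\Lambda(V_\theta-V_G)$ satisfies

$$|\chi(\theta)-\theta|\le\delta/4,\qquad|\theta|\le\delta.\tag{2.10}$$

We use only the weaker bound $\delta/2$. For $|x|\le\delta/2$, Brouwer's theorem applied to $\theta\mapsto x+\theta-\chi(\theta)$ shows that $x$ is a value of $\chi$. Since $\chi$ is Lipschitz and its range has positive measure, the area formula shows that its Jacobian is nonzero on a set of positive measure. By Rademacher's theorem for maps into a Hilbert space, $V_\theta$ is differentiable at almost every point of that set. Its partial derivatives there are independent modulo constants, so Lemma 2 applies.

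(b) After scaling the $g_a$, we may suppose that $G_\theta\in\mathcal N$ and that $\dot V_\theta(X)$ has uniformly nonsingular covariance for $\theta\in[0,1]^r$. Draw $\theta$ uniformly from this cube. Take $0<\gamma'<\gamma$, $K=\lfloor n^{\gamma'/2}\rfloor$ and $B=K^2$. Write $\theta=\theta_0+u/K$ with $\theta_0=K^{-1}\lfloor K\theta\rfloor$.

Let $\mathbf X$ be the block of Lemma 1, and put $z=\sum V_{\theta_0}(X_i)$ and $Z=K^{-1}\sum\dot V_{\theta_0}(X_i)$, with sums over the block. By Lemma 1, Taylor's theorem and Chebyshev's inequality, for large $n$ we can fix $t$, $\theta_0$ and a function $y$ so that

$$E=\{|z+u\cdot Z-y(u,\Pi)|\le C/K\}$$

has conditional probability at least $\frac12$.

Let $P^0$ be the law obtained by drawing the block from $G_{\theta_0}$ and the other data from $G_\theta$. As in (2.6), $P^0(E)\ge c$. Hence there is a record $\pi$ with

$$P^0(E\mid\Pi=\pi)\ge c,\qquad P^0(\Pi=\pi)\ge c\,4^{-pb}.$$

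By (2.3), $P^0(\Pi=\pi)=\alpha\omega$, where $\alpha=G_{\theta_0}^B(A_\pi)$ and $\omega=P^0(X_{\rm out}\in A'_\pi)$. Moreover, given $\Pi=\pi$, the variables $\mathbf X$ and $u$ are independent under $P^0$, and $u$ has density at most $1/\omega$.

We now sample rows of this rectangle, as in Sherstov (2012). Let $d=\lceil r/2\rceil$, and draw $u_0,\dots,u_d$ independently from the conditional law of $u$. By Jensen's inequality, $E$ holds for all the pairs $(u_l,\mathbf X)$ with probability at least $c_1=c^{d+1}$.

For $s\le1$ and $1\le l\le d$, the point $u_l$ is within $s$ of the affine hull of its predecessors with probability at most $Cs^{r-l+1}/\omega\le Cs^d/\omega$. Take $s^d$ to be a small multiple of $\omega$. We can then fix $u_0,\dots,u_d$ such that the vectors $u_l-u_0$ span a volume at least $c\omega$, while all $d+1$ events hold with conditional probability at least $c_1/2$.

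Let $O$ project onto the span of these vectors. Their singular values are at most $C$ and have product at least $c\omega$. Subtracting the $d+1$ inequalities therefore confines $KOZ$ to an ellipsoid covered by $C/\omega$ unit balls.

By Esseen's (1968) inequality, the probability of a unit ball is at most a constant times the integral of the modulus of the characteristic function over a fixed ball about zero. For $KOZ$ under $G_{\theta_0}^B$, that modulus is at most $\exp(-cK^2|\tau|^2)$ for $|\tau|\le c$. Each unit ball thus has probability at most $CK^{-d}$.

It follows that $\alpha\le CK^{-d}/\omega$, so $4^{-pb}\le CK^{-d}$. Hence $2pb\ge\frac14r\gamma'\log_2n-O(1)$. □

**REMARKS.** (i) Part (a) needs second differentiability at one distribution only. (ii) The $O_p$ bound need not be uniform in $G$. (iii) Every Kolmogorov or gross error neighborhood of $F$ contains a ball $\mathcal N$ about $F$, so the lower bounds apply to those models too. (iv) The theorem says nothing about estimators for which $\sqrt nR_n$ tends to zero more slowly than every power of $n$.

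**EXAMPLE.** Let $T(G)=\sum_{a=1}^r(\int f_a\,dG)^2$, where the $f_a$ are bounded and linearly independent modulo constants. The rank is $r$. No one-pass estimator with $R_n=O_p(n^{-1})$ on $\mathcal N$ can use fewer than $(r/2-o(1))\log_2n$ bits. This is the cost of storing all $r$ sample means to their statistical accuracy.

## 3. Second order efficiency

Let $\sigma^2(G)=\int V_G^2\,dG$. In the least favorable family $(1+sV_G)\,dG$, the sample has Fisher information $n\sigma^2(G)$ at $s=0$. The amount lost by keeping only the state $S$ is

$$\ell_n(G)=E_G\operatorname{Var}_G\Big(\sum_{i=1}^nV_G(X_i)\ \Big|\ S\Big).$$

Rao's theory of second order efficiency concerns statistics for which such a loss stays bounded. The corresponding requirement on risk is that the mean squared error exceed $\sigma^2(G)/n$ by at most $O(n^{-2})$. Both are the case $\gamma=\frac12$ of the next theorem.

**THEOREM 2.** *Assume (2.1), and let $0<\gamma\le\frac12$. Suppose that one-pass machines with $b_n$ bits satisfy either*

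$$\ell_n(G)=O(n^{1-2\gamma})\quad\text{for each }G\in\mathcal N\tag{3.1}$$

*or*

$$nE_G(T_n-T(G))^2\le\sigma^2(G)+Cn^{-2\gamma}\quad\text{for all }n\text{ and all }G\in\mathcal N.\tag{3.2}$$

*Then $\liminf b_n/\log_2n\ge\gamma\sup_{\mathcal N}r(G)$.*

PROOF. Condition (3.1) implies (2.2) by Chebyshev's inequality, so Theorem 1(a) applies.

Under (3.2) we use the integration by parts which underlies the van Trees inequality (Gill and Levit (1995)). The equation $\dot h=(1+h)V_G$ defines a Lipschitz local flow $\Phi_s$ on $\mathcal N$. Along a flow line $G_s=\Phi_sG$ the score is $V_{G_s}$, and $dT(G_s)/ds=\sigma^2(G_s)$.

Let $\beta(s)$ and $M(s)$ be the first and second moments of $R_n(G_s)$ under $G_s$. Then $\beta$ is the bias of $T_n$ and $\beta^2\le M$. Differentiating $E_{G_s}T_n$, which is permitted because $T_n$ has finitely many values, gives

$$E_{G_s}\Big[(T_n-T(G_s))\sum_iV_{G_s}(X_i)\Big]=\sigma^2(G_s)+\beta'(s).$$

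Therefore

$$M=E_{G_s}(T_n-T(G_s))^2-\frac{\sigma^2(G_s)}n-\frac{2\beta'}n\le Cn^{-1-2\gamma}-\frac{2\beta'}n.$$

Multiply by $w^2$, where $w(s)=(s_0-|s|)_+$ and $s_0$ is small and fixed. Integrate by parts and use $4\beta ww'/n\le\frac12Mw^2+8w'^2/n^2$. Since $\gamma\le\frac12$, we obtain

$$\int M(s)w^2(s)\,ds\le Cn^{-1-2\gamma}.\tag{3.3}$$

This holds uniformly over the starting points $G_\theta$, $|\theta|\le\delta$, used in the proof of Theorem 1(a).

Choose $n_k\ge2^k$ along which $b_n/\log_2n$ tends to its lower limit, and let $0<\gamma'<\gamma$. By (3.3) and Fubini's theorem, for almost every $(s,\theta)$ with $|s|<s_0$,

$$\sum_kn_k^{1+2\gamma'}E_{\Phi_sG_\theta}R_{n_k}^2(\Phi_sG_\theta)<\infty.$$

Fix a small $s$ for which this holds for almost every $\theta$. Along $n_k$, the machines have order $\gamma'$ at almost every point of the Lipschitz family $\theta\mapsto\Phi_sG_\theta$. Since $\|\Phi_sG_\theta-G_\theta\|\le C|s|$, this family satisfies (2.10) with $\delta/2$ in place of $\delta/4$. The proof of Theorem 1(a) now gives the bound $\gamma'r$. Let $\gamma'\uparrow\gamma$. □

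## 4. L- and M-statistics

### 4.1. Introduction

We first identify the smooth functionals of constant finite rank.

**DEFINITION.** Let $3\le q\le\infty$. We say that $T$ is *of M-type near $G_0$*, with $r$ parameters and of class $C^q$, if there are a closed cube $D\subset\mathbb R^r$ and a function $v(x,\eta)$, $\eta\in D$, with the following properties.

(i) Each derivative of $v$ in $\eta$ of order at most $q$, including $v$ itself, is bounded in $(x,\eta)$ and continuous in $\eta$.

(ii) With $\phi_G(\eta)=\int v(x,\eta)\,dG(x)$, the center of $D$ is a nondegenerate critical point of $\phi_{G_0}$.

(iii) For $G$ near $G_0$ we have $T(G)=\phi_G(\eta_G)$, where $\eta_G$ is the nearby critical point of $\phi_G$. □

For such a functional, $(\eta_G,T(G))$ solves $r+1$ estimating equations. Conversely, let $T=\tau(\zeta)$, where $\zeta\in\mathbb R^k$ is a nonsingular root of $k$ equations $\int\psi(x,\zeta)\,dG=0$, and $\tau,\psi$ are smooth as in (i). Then $T$ is of M-type with

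$$v(x,\zeta,\xi)=\tau(\zeta)+\xi\cdot\psi(x,\zeta),\qquad(\zeta,\xi)\in\mathbb R^{2k}.\tag{4.1}$$

Write $\Gamma_G=\nabla^2\phi_G(\eta_G)$. Implicit differentiation gives

$$V_G=v(\cdot,\eta_G)-T(G),\qquad Q_G(x,y)=-\tfrac12\nabla v(x,\eta_G)^{\top}\Gamma_G^{-1}\nabla v(y,\eta_G).\tag{4.2}$$

So the rank is at most $r$. The converse is a form of the classical description of surfaces with degenerate Gauss map as envelopes of planes (compare Hartman and Nirenberg (1959)).

**LEMMA 3.** *Let $G\mapsto V_G\in L_\infty(F)$ be of class $C^q$, $3\le q\le\infty$, and let $r(G)=r<\infty$ for all $G$ near $G_0$. Then $T$ is of M-type near $G_0$, with $r$ parameters and of class $C^q$.*

PROOF. Put $v_G=T(G)+V_G$. Differentiating $T(G)=\int v_G\,dG$ in the direction $g\in L^0_\infty$ gives

$$\int\dot v_G[g]\,dG=0.\tag{4.3}$$

The range of $\dot v_G$ therefore contains no nonzero constant, and has dimension $r$. If $r=0$, then $v_G$ does not depend on $G$ and we are done.

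Otherwise choose a bounded linear map $\Lambda:L_\infty(F)\to\mathbb R^r$ which is injective on the range of $\dot v_{G_0}$. Then $\eta_G=\Lambda v_G$ is a submersion near $G_0$. The kernel of $\dot\eta_G$ contains that of $\dot v_G$ and has the same finite codimension, so the two are equal.

By the inverse function theorem, $\eta$ can be completed to a local coordinate system. The derivative of $v_G$ in the remaining coordinate vanishes. Thus $v_G=v(\cdot,\eta_G)$ for a $C^q$ map $\eta\mapsto v(\cdot,\eta)$ with $\Lambda v(\cdot,\eta)=\eta$. Its values lie in a separable subspace of $L_\infty(F)$, so after removing one null set we obtain a version satisfying (i).

Since $\dot\eta_G$ is onto, (4.3) says that $\nabla\phi_G(\eta_G)=0$. Differentiating again,

$$\Gamma_G\,\dot\eta_G[g]=-\int\nabla v(x,\eta_G)\,g(x)\,dF(x).$$

If $\Gamma_Ge=0$, then $e\cdot\nabla v(\cdot,\eta_G)$ is orthogonal to $L^0_\infty$ and hence constant. It has $G$-mean zero, so it vanishes. Applying $\Lambda$ gives $e=0$. □

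### 4.2. Memory theorems for L- and M-statistics

To include Hubers and trimmed means we use a weaker condition than M-type. Suppose there are a closed cube $D\subset\mathbb R^r$, a bounded real function $v(x,\eta)$ which is Lipschitz in $\eta$ uniformly in $x$, and a bounded $\mathbb R^r$-valued function $\Psi(x,\eta)$. Suppose that for each $G\in\mathcal N$ there is $\eta_G\in D$ such that, for all $\eta\in D$,

$$\begin{gathered}v(\cdot,\eta_G)=T(G)+V_G,\qquad|\phi_G(\eta)-\phi_G(\eta_G)|\le C|\eta-\eta_G|^2,\\ \Big|\eta-\eta_G-\int\Psi(x,\eta)\,dG(x)\Big|_\infty\le\tfrac14|\eta-\eta_G|_\infty.\end{gathered}\tag{4.4}$$

A functional of M-type satisfies (4.4) with $\Psi=\Gamma_{G_0}^{-1}\nabla v$, once $D$ and then the ball $\mathcal N$ about $G_0$ are made small enough.

**THEOREM 3.** *There are one-pass estimators with the following properties.*

*(a) Under (4.4), $(r/2+4)\log_2n+O(1)$ bits give $E_GR_n^2(G)=O(n^{-2}\log^2n)$ uniformly on $\mathcal N$.*

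*(b) If $T$ is of M-type near $G_0$ with $r$ parameters and of class $C^\infty$, and $0<\gamma<\frac12$, then $(\gamma r+7)\log_2n+O(1)$ bits give (1.3) near $G_0$.*

*(c) If $T$ is of M-type near $G_0$ and of class $C^3$, then $O(\log n)$ bits give (1.2) for every $G$ near $G_0$.*

PROOF. We may assume $r\ge1$, since otherwise a sample mean suffices. All three estimators use the following pilot, with $\gamma=\frac12$ in (a) and (c).

Let $k_0=\lceil\gamma\log_2n\rceil$. Store $\eta$ on a grid in $D$ of mesh about $2^{-k_0}$, which takes $\gamma r\log_2n+O(1)$ bits. In stage $k=1,\dots,k_0$, treat the coordinates $a=1,\dots,r$ in turn. Average $\Psi_a(X_i,\eta)$ over the next $4^k$ observations, subtract the average from coordinate $a$, and move to the nearest grid point. Terms of running sums are rounded to multiples of $1/n$, so each sum takes $2\log_2n+O(1)$ bits.

Let $e_k=|\eta-\eta_G|_\infty$ after stage $k$. Let $w_k$ be the largest combined sampling and rounding error among the updates in that stage. Then $(Ew_k^4)^{1/4}\le C2^{-k}$. By (4.4) and induction over the coordinates, the error stays at most $\max(e_{k-1},\frac43w_k)$ during the stage, and

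$$e_k\le\tfrac14e_{k-1}+\tfrac43w_k.$$

Hence $(Ee_k^4)^{1/4}\le C2^{-k}$. Let $\eta_i$ denote the stored vector when $X_i$ arrives. As long as the stages last,

$$E|\eta_i-\eta_G|^4\le Ci^{-2}.\tag{4.5}$$

For $\gamma=\frac12$ they exhaust the sample. For $\gamma<\frac12$ they end at a time $n_1=O(n^{2\gamma})$, and we keep the last value $\hat\eta=\eta_G+O_p(n^{-\gamma})$ from then on.

(a) Use $\bar v=n^{-1}\sum v(X_i,\eta_i)$, an online one-step estimator of the kind studied by van der Laan and Lendle (2014). Apart from a rounding error $O(1)$,

$$nR_n=\sum_i[v(X_i,\eta_i)-v(X_i,\eta_G)]=\sum_i[\phi_G(\eta_i)-\phi_G(\eta_G)]+M_n,\tag{4.6}$$

where $M_n$ is a martingale with $EM_n^2\le C\sum E|\eta_i-\eta_G|^2$. By (4.4) and (4.5), both terms have $L_2$ norm $O(\log n)$. Two running sums are kept.

(b) Put $\delta=\phi_G(\hat\eta)-\phi_G(\eta_G)$. By (4.6), the remainder of $\bar v$ is

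$$(1-n_1/n)\delta+O_p(n^{-1/2-\gamma}).$$

It suffices to estimate $\delta$ within $O_p(n^{-1/2-\gamma})$.

Let $\eta(\cdot)$ be the local inverse of $\nabla\phi_G$, and let $\phi^*(z)=z\cdot\eta(z)-\phi_G(\eta(z))$, so that $\nabla\phi^*(z)=\eta(z)$. Put $\hat z=\nabla\phi_G(\hat\eta)=O_p(n^{-\gamma})$, and take an integer $q\ge1/\gamma$. Expanding $\phi^*(0)$ about $\hat z$ gives

$$\delta=\sum_{l=2}^q\frac{(-1)^l}{l!}\nabla^l\phi^*(\hat z)[\hat z,\dots,\hat z]+O_p(n^{-1}).$$

By the rule for differentiating an inverse function, the sum has the form $P/(\det\nabla^2\phi_G(\hat\eta))^N$. Here $N$ is a fixed integer and $P$ is a fixed polynomial in the partial derivatives of $\phi_G$ at $\hat\eta$. Every monomial of $P$ contains at least two first derivatives.

Evaluate $P$ and the determinant one monomial at a time. Estimate each factor by averaging the corresponding derivative of $v(X_i,\hat\eta)$ over its own segment of $\lfloor cn\rfloor$ observations after time $n_1$. Each factor has error $O_p(n^{-1/2})$, so each monomial of $P$ has error $O_p(n^{-1/2-\gamma})$. The same is then true of the ratio.

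Besides the two running sums, we keep only the current product and two totals. These are bounded, and rounding them to multiples of $1/n$ takes $\log_2n+O(1)$ bits each.

(c) Let $n_0=\lceil\log\log n\rceil$. Tabulate $\sum_{i\le n_0}v(X_i,\cdot)$ on a grid of mesh $n_0^{-2}$, rounding terms to multiples of $n_0^{-2}$. This takes $o(\log n)$ bits.

For $i>n_0$, accumulate the second degree Taylor polynomials of $v(X_i,\cdot)$ about $\eta_i$, rounding coefficients to multiples of $n^{-2}$. Call the resulting quadratic $P_n$. By (4.5), $\sum_{i>n_0}E|\eta_i-\eta_G|^3\to0$, and

$$P_n(\eta_G)=\sum_{i>n_0}v(X_i,\eta_G)+o_p(1),$$

$$\nabla P_n(\eta_G)=\sum_{i=1}^n\nabla v(X_i,\eta_G)+O_p(\log n),\qquad\nabla^2P_n=n\Gamma_G+o_p(n).$$

With probability tending to one, $P_n$ has a unique critical point $\tilde\eta=\eta_G+O_p(n^{-1/2})$, and

$$P_n(\tilde\eta)=P_n(\eta_G)-\tfrac12\nabla P_n(\eta_G)^\top(\nabla^2P_n)^{-1}\nabla P_n(\eta_G).$$

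The table entry nearest to $\tilde\eta$ is $\sum_{i\le n_0}v(X_i,\eta_G)+o_p(1)$. Let $nT_n$ be this entry plus $P_n(\tilde\eta)$. Then (1.2) follows from (4.2) and the central limit theorem. □

When $G\mapsto V_G$ is continuously differentiable, $r(G)$ is lower semicontinuous. Call $G_0$ *exceptional* if $r(G)$ is bounded near $G_0$ but constant on no neighborhood of $G_0$. On any open set where the rank is bounded, the points of maximal rank form a nonempty open set without exceptional points. The exceptional points are therefore nowhere dense.

**THEOREM 4.** *Let $G\mapsto V_G\in L_\infty(F)$ be of class $C^3$, and let $G_0$ not be exceptional. The following statements, each referring to some neighborhood of $G_0$, are equivalent.*

*(a) Some estimator with a fixed number of passes and $O(\log n)$ bits satisfies (1.3) for some $\gamma>0$.*

*(b) Some one-pass estimator with $O(\log n)$ bits satisfies (3.2) for some $\gamma>0$.*

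*(c) The rank is bounded.*

*(d) $T$ is of M-type.*

*(e) Some one-pass estimator with $O(\log n)$ bits satisfies (1.2).*

*Suppose that these hold with rank $r$, that $G\mapsto V_G$ is of class $C^\infty$, and that $0<\gamma<\frac12$. Then on every sufficiently small ball about $G_0$, the infimum of $\liminf b_n/\log_2n$ over one-pass estimators satisfying (1.3) lies between $\gamma r$ and $\gamma r+7$.*

PROOF. Theorems 1(b) and 2 show that each of (a) and (b) implies (c). As $G_0$ is not exceptional, (c) makes the rank locally constant, and Lemma 3 gives (d). Theorem 3(c) gives (e) from (d), and (e) implies (a).

Under (d), Theorem 3(a) and the Cauchy–Schwarz inequality give

$$nE_G(T_n-T(G))^2\le\sigma^2(G)+O(n^{-1/2}\log n)$$

uniformly near $G_0$, which proves (b). The last assertion combines Theorem 1(a), Lemma 3 and Theorem 3(b). □

We turn to $T_L(G)=\int_0^1G^{-1}(u)J(u)\,du$. Here the score need not be smooth, and there is no exceptional set.

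**THEOREM 5.** *Let $J$ have bounded variation, and let $r\le\infty$ be the number of points in the support of the measure $dJ$ on $(0,1)$. Let $F$ be a continuous d.f. with a continuous positive density $f$ on $[x_0,x_1]$. Suppose either that $F$ is concentrated on this interval, or that $J$ vanishes outside a compact subinterval of $(F(x_0),F(x_1))$. Then the following hold on every sufficiently small ball $\mathcal N$ about $F$.*

*(a) One-pass estimators of $T_L$ satisfying (1.3), (3.1) or (3.2), with $0<\gamma\le\frac12$, obey (1.4).*

*(b) If $r<\infty$, a one-pass estimator with $(r/2+4)\log_2n+O(1)$ bits has $R_n=O_p(n^{-1}\log n)$ on $\mathcal N$.*

*In particular, (1.3) is attainable for some $\gamma>0$ in one pass with $O(\log n)$ bits if and only if $J$ is almost everywhere equal to a step function.*

PROOF. Take $J$ right-continuous, and continuous at the endpoints. With $\bar J(u)=\int_0^uJ$, integration by parts gives

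$$T_L(G)=x_1\bar J(1)-\int_{x_0}^{x_1}\bar J(G(x))\,dx.$$

The density of $G\in\mathcal N$ is bounded below on $[x_0,x_1]$. By Fubini's theorem,

$$\int_{x_0}^{x_1}|dJ|\{u:|u-G(x)|\le\epsilon\}\,dx\le C\epsilon.\tag{4.7}$$

This gives differentiability and (2.1), with

$$V_G(x)=\int_{x_0}^{x_1}1\{y\le x\}J(G(y))\,dy+\text{constant}.$$

(a) Take any finite number $k\le r$ of points $u_1<\dots<u_k$ in the support of $dJ$. Enclose the points $F^{-1}(u_a)$ in the interiors of disjoint closed intervals $I_a\subset(x_0,x_1)$. Let $\Delta_a$ be smooth, supported in $I_a$, and equal to one near $F^{-1}(u_a)$. For the d.f.'s $G_\theta=F+\sum\theta_a\Delta_a$, the influence curve is the centered version of $V_F+\sum_aW_a(\theta_a)$, where

$$W_a(s)(x)=\int_{I_a}1\{y\le x\}\big[J(F(y)+s\Delta_a(y))-J(F(y))\big]\,dy.$$

If $W_a(s)$ vanished for all small $s$, then $J$ would be invariant almost everywhere under small translations near $u_a$, and hence constant there. So the Lipschitz map $s\mapsto W_a(s)\in L_2(F)$ has a nonzero derivative at some arbitrarily small $s_a$.

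This derivative is zero to the left of $I_a$ and constant to its right. Reading a linear relation from left to right shows that the $k$ derivatives are independent modulo constants. Thus the rank at $G_{(s_1,\dots,s_k)}$ is at least $k$, and Theorems 1(a) and 2 apply.

(b) Let $J$ have jumps $c_a$ at $u_a$, $a=1,\dots,r$. Following the variational formula for tail means of Rockafellar and Uryasev (2000), put

$$v(x,\eta)=J(0)x+\sum_ac_a\big[(1-u_a)\eta_a+(x-\eta_a)_+\big],\qquad\Psi_a(x,\eta)=\frac{1\{x\le\eta_a\}-u_a}{f(F^{-1}(u_a))}.$$

Under either hypothesis, $v$ is bounded on the support of $F$. Let $\eta_G$ be the vector of quantiles $G^{-1}(u_a)$. Then $v(\cdot,\eta_G)=T_L(G)+V_G$, and $\partial_a\phi_G=c_a(G(\eta_a)-u_a)$. Continuity of $f$ gives (4.4) for small $D$ and $\mathcal N$. Theorem 3(a) completes the proof. □

**REMARK.** By (4.7), the ordinary statistic $T_L(F_n)$, with $F_n$ the empirical d.f., has $R_n=O_p(\sup_x|F_n(x)-G(x)|^2)=O_p(n^{-1})$ for every $J$ covered by Theorem 5. The obstruction for $r=\infty$ is thus due to memory alone.

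### 4.3. Hubers vs. α-trimmed means

Let $F$ have a continuous positive density on the line.

The $\alpha$-trimmed mean has a score with two jumps. By Theorem 5, one pass and $5\log_2n+O(1)$ bits give $R_n=O_p(n^{-1}\log n)$ near $F$.

The same is true of the Huber with $\psi(x)=\max(-k,\min(k,x))$. As in (4.1), take $v(x,\zeta,\xi)=\zeta+\xi\psi(x-\zeta)$. Then

$$\nabla\phi_G=\Big(1-\xi\,[G(\zeta+k)-G(\zeta-k)],\ \int\psi(x-\zeta)\,dG(x)\Big).$$

For $G=F$ this map is continuously differentiable, with nonsingular derivative $\Gamma_F$ at its zero. Near that zero, $\nabla\phi_G-\nabla\phi_F$ has supremum and Lipschitz constant $O(\|G-F\|)$. So (4.4) holds with $r=2$ and $\Psi=\Gamma_F^{-1}\nabla v$.

Our bounds do not separate these two estimators, but they separate both from close relatives. The linearly trimmed means of Boos (1977) approximate the $\alpha$-trimmed mean as closely as one likes. Yet their scores are not step functions, so no one-pass machine with $O(\log n)$ bits attains (1.3) for them, however small $\gamma>0$ may be.

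Jaeckel's (1971) correspondence gives a second example. Let $F$ be symmetric about zero and concentrated on a compact interval, where it has a continuous positive density. Take $\psi(x)=\arctan x$ and $J(u)=\psi'(F^{-1}(u))/\int\psi'\,dF$. The M- and L-functionals have the same value and the same influence curve at $F$. By Theorem 3(c), the M-functional can be estimated near $F$ with its full second order distribution from $O(\log n)$ bits. By Theorem 5, every one-pass estimator of the L-functional satisfying (1.3) has $b_n/\log n\to\infty$.
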